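# Permutation-Invariant Embeddings of Point Clouds with Subpolynomial Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that multisets of $n$ points in $\mathbb R^d$, with the 2-Wasserstein distance, embed into Hilbert space with bi-Lipschitz distortion $\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$. The bound holds for every $d$ and places no restriction on the points. The best earlier bound known to us is of order $n^2$. It is attained by sorting one-dimensional projections, and no embedding of that form has distortion below order $\sqrt n$. Our construction assigns to each cloud a short sequence of metrics that vary stably with the cloud, and then uses complex-valued kernels to compare coordinates belonging to different clouds.

## 1. Introduction

Point clouds are multisets $X=\{x_1,\dots,x_n\}$ of points in $\mathbb R^d$. They are compared by the cost of an optimal matching,
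$$W(X,Y)=\min_{\pi\in S_n}\Big(\sum_{i=1}^n|x_i-y_{\pi(i)}|^2\Big)^{1/2},$$
which is $\sqrt n$ times the 2-Wasserstein distance between their empirical measures. A map $F$ from clouds to a Hilbert space is a permutation-invariant embedding with *distortion* $D$ if
$$W(X,Y)\le\|F(X)-F(Y)\|\le D\,W(X,Y)\qquad\text{for all }X,Y.\tag{1}$$

Models for learning on sets and graphs commonly apply an invariant embedding and then an ordinary predictor. The distortion controls how much is lost in the first step by nearest neighbor rules, clustering, kernel methods and Lipschitz regression. Sum pooling [15] can be injective, but it is not bi-Lipschitz [2]. Sorting one-dimensional projections does give bi-Lipschitz embeddings [1, 4]. Dym, Wellershoff, Tsoukanis, Levy and Balan [8] show that sorting achieves distortion of order $n^2$, and that for $d\ge2$ no choice of projections achieves less than order $\sqrt n$. This leaves the following questions, which belong to the program of bi-Lipschitz invariant theory [6].

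- Is the factor $\sqrt n$ a defect of sorting, or is it forced by permutation invariance?
- What is the infimum of the exponents $\alpha$ for which distortion $O(n^\alpha)$ is possible?
- Does the answer depend on $d$?

Some growth with $n$ is unavoidable, since the 2-Wasserstein space over $\mathbb R^3$ has no bi-Lipschitz embedding into Hilbert space [3]. For the 1-Wasserstein distance on a grid, counting points in the cells of a random quadtree gives a good embedding into $\ell^1$ [7, 10]. That distance is unchanged when the same points are added to both clouds. In contrast, common points can greatly reduce $W$, because they let one long move be replaced by a chain of short ones. The cells in which one should count therefore depend on the cloud.

We prove that the exponent is zero, uniformly in $d$. Specifically, (1) holds with
$$D=\exp\big(C\sqrt{\log n\,\log\log n}\big)$$
for a universal constant $C$.

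Section 2 treats clouds in a cube of logarithmic dimension and allows a small additive error. A convex program assigns to each cloud a decreasing sequence of metrics, and each metric supplies multiscale coordinates. Coordinates of different clouds cannot simply be subtracted. We recover their differences as the imaginary parts of kernels, which are built one level at a time. Section 3 removes the additive error and the restrictions on support and dimension.

Several ingredients come from earlier work. Balancing a logarithmic loss per level against the number of levels follows the embedding of edit distance by Ostrovsky and Rabani [13]. Our exponential potentials are related to those used for hop-constrained expander decompositions [9]. Products of partitions of unity at consecutive scales are used for oblivious routing in [14]. Encoding a coordinate in the phase of a positive definite kernel is familiar from the Heisenberg group [12].

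Throughout, $C$ denotes a universal constant whose value may change. For a quantity $f$ that depends on a cloud, we write $\Delta f=f^Y-f^X$. When two clouds are being compared, a quantity without a superscript is evaluated at $X$.

## 2. Embedding with bounded support and additive error

### 2.1 Statement of the result

Assume that $n$ exceeds a universal constant, and put
$$\lambda=\lceil\log_2n\rceil,\qquad b=\exp\sqrt{\lambda\log\lambda},\qquad\delta=n^{-24}.$$
In this section $d\le C_0\lambda$, where $C_0$ is a universal constant fixed in Section 3. We write $A\lesssim B$ if $A\le\lambda^CB$.

**Theorem 1.** *Let $n'\le n$. There is a map $F$ from the clouds of $n'$ points in $[0,1]^d$ to a Hilbert space such that, for all $X,Y$ and with $W=W(X,Y)$,*
$$\|\Delta F\|^2\le b^{O(1)}(W^2+\delta)\qquad\text{and}\qquad W^2\le b^{O(1)}(\|\Delta F\|^2+\delta).$$

The proof uses the parameters
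$$r_0=2^{-25\lambda},\quad h_j=2^jr_0^2,\quad J=\min\{j:h_j\ge d\},\quad k=\lceil\log_b(1/h_0)\rceil,\quad\eta=2^{-\lambda^3}.$$
Thus $J=O(\lambda)$, $\lambda^k=b^{O(1)}$, $4^k\le b$ and $nr_0\le\delta$. Every fixed power of $\lambda$ is at most $\sqrt b$ for large $n$. The construction has $k$ levels. The essential point is that only powers of $\lambda$ compound from level to level, while powers of $b$ are lost once.

We use two standard properties of the squared Hellinger distance $\|\sqrt p-\sqrt{p'}\|^2$ without comment. It does not increase when coordinates are summed in groups, and it is subadditive over products of probability vectors.

### 2.2 Metrics adapted to a cloud

**Nodes.** For each $r\in\{r_0,2r_0,4r_0,\dots,1\}$, take a copy of the grid $r\mathbb Z^d\cap[0,1]^d$. Let $V$ be the disjoint union of these grids. A node $a\in V$ has a scale $r_a$ and a position, also written $a$. The number of nodes is $N=2^{O(\lambda^2)}$, so terms of size $\eta(nN)^{O(1)}$ are smaller than $h_0$.

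Let $\beta(t)=\cos(\pi t/2)\mathbf 1\{|t|\le1\}$. For $x\in[0,1]^d$ and $u\in[r_0,1]$, define
$$\kappa_a(x)=\prod_{i=1}^d\beta\Big(\frac{x(i)-a(i)}{r_a}\Big)^2,\qquad\nu_{x,u}(a)=\beta\big(\log_2(u/r_a)\big)^2\kappa_a(x).$$
On the grid of scale $r$, the vector $\kappa(x)$ is a probability vector supported within $\sqrt d\,r$ of $x$, and its square root is $\pi/(2r)$-Lipschitz in $x$. Hence $\nu_{x,u}$ is a probability vector on nodes with $u/2<r_a<2u$ and $|a-x|\le2\sqrt d\,u$. Moreover,
$$\|\sqrt{\nu_{x,u}}-\sqrt{\nu_{x',u'}}\|\le\frac{Ct}{u+t},\qquad t=|x-x'|+|u-u'|.\tag{2}$$
This is trivial for $t\ge u/2$, and follows by differentiation otherwise.

**Hierarchies.** A *hierarchy* $\xi=(v_l,\rho_l)_{l=0}^k$ consists of functions $v_l:V\to[0,\infty)$ and metrics $\rho_l$ on $V$. With
$$u_l(x)=r_0+\sum_a\kappa_a(x)v_l(a),$$
we require, for all $a\ne a'$,
$$\begin{gathered}v_0(a)=r_a/4,\qquad v_l/b\le v_{l+1}\le v_l,\\ \rho_0(a,a')=h_0+|a-a'|/4,\qquad\rho_{l+1}\le\rho_l,\\ h_0\le\rho_l(a,a')\le h_0+|a-a'|\big(u_l(a)+|a-a'|\big).\end{gathered}$$
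The hierarchies form a nonempty compact polytope $\mathcal K$ that does not depend on any cloud. Each $\rho_l$ is at most $h_J$. Each $u_l$ takes values in $[r_0,1]$ and is $C\lambda$-Lipschitz. Consequently, if $a$ and $a'$ lie within distance $s\ge r_0$ of $x$, then
$$\rho_l(a,a')\le C\lambda\,s\,(s+u_l(x)).\tag{3}$$

**Dipoles.** For $0\le j\le J$, let
$$q_{l,j}(a,w)=\frac{e^{-\rho_l(a,w)/h_j}}{Z_{l,j}(a)},\qquad Z_{l,j}(a)=\sum_{w\in V}e^{-\rho_l(a,w)/h_j}\in[1,N].$$
Let $q_{l,-1}(a,\cdot)$ be the point mass at $a$, and let $q_{l,J+1}(a,\cdot)$ be uniform on $V$.

A *dipole* $P$ has endpoints $P^+,P^-\in V$ and a height $h_P$. Write $\partial P=\mathbf 1_{P^+}-\mathbf 1_{P^-}$ and $\rho_l(P)=\rho_l(P^+,P^-)$. There are two kinds.

- The set $\mathcal F$ of *frame dipoles* consists of all triples $P=(j,P^+,P^-)$ with $0\le j\le J+1$. Here $h_P=h_j$, and we put $\psi_{l,P}(a)=q_{l,j-1}(a,P^+)\,q_{l,j}(a,P^-)$.
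- The set $\mathcal L$ of *links* consists of all pairs $P=(P^+,P^-)$. Here $h_P=r_{P^-}^2$.

For each $j$, the numbers $\psi_{l,P}(a)$ sum to one. Also,
$$\sum_{P\in\mathcal F}\psi_{l,P}(a)\,\partial P=\mathbf 1_a-\tfrac1N\mathbf 1_V,\tag{4}$$
$$h_P|\psi_{l,P}(a)-\psi_{l,P}(a')|\le6\rho_l(a,a')\big(\psi_{l,P}(a)+\psi_{l,P}(a')\big).\tag{5}$$
The sum in (4) telescopes. Inequality (5) holds for $j\ge1$ because $\log\psi_{l,P}$ is $6/h_j$-Lipschitz for $\rho_l$, and for $j=0$ because distinct nodes are at distance at least $h_0$.

**Weights.** Given a cloud $X$ and a hierarchy, represent a point $x$ at level $l$ by $\nu_{l,x}=\nu_{x,u_l(x)}$. Set
$$m(a)=\sum_{x\in X}\kappa_a(x),\qquad\mu_l=\sum_{x\in X}\nu_{l,x},\qquad\sigma_l(a)^2=\eta^2+r_a^2\mu_l(a).$$
The weights of the dipoles are
$$\sigma_{l,P}=\Big(\big(\textstyle\sum_a\sigma_l(a)^2\psi_{l,P}(a)\big)^{1/2}-\eta^2\Big)_+\qquad(P\in\mathcal F),$$
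$$\sigma_{l,P}=\sqrt{h_Pm_{l,P}},\quad\text{where }m_{l,P}=\sum_{x\in X}\nu_{l+1,x}(P^+)\nu_{l,x}(P^-)\qquad(P\in\mathcal L,\ l<k).$$
Put $L_P=\lambda^4h_P$. Then
$$\sigma_{l,P}>0\ \Rightarrow\ \rho_l(P)\le L_P,\qquad\text{and, for }P\in\mathcal F,\qquad\sigma_{l,P}=0\ \Rightarrow\ \psi_{l,P}\le\eta^2.\tag{6}$$
For links, the first implication follows from (3). A frame dipole of positive weight has $\psi_{l,P}(a)>\eta^5$ for some $a$, which forces $\rho_l(a,P^\pm)\le5\lambda^3h_P$. The second implication holds because $\sigma_l\ge\eta$.

**The convex program.** For $0\le j\le J$, define the following functions on $\mathcal K$, where $l<k$ in the last two:
$$f_{l,j,a}=\log\big(e+Z_{l,j}(a)\big),$$
$$g_{l,P}(w)=\frac{\rho_{l+1}(P)+\rho_{l+1}(P^-,w)-\rho_{l+1}(P^+,w)}{L_P},$$
$$\tilde f_{l,j,P}=\log\Big(e+\sum_we^{-\rho_{l+1}(P^+,w)/h_j-g_{l,P}(w)}\Big).$$
By the triangle inequality, $g_{l,P}\ge0$ on $\mathcal K$. By (6), $g_{l,P}\le2$ when $\sigma_{l,P}>0$. The functions $f$ and $\tilde f$ are convex, with values in $[1,C\lambda^2]$. Let
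$$\omega_l(a)=b^{-1}\sigma_l(a)^2+b^{-3}\sum_{P:\,a\in\{P^+,P^-\}}\sigma_{l-1,P}^2,$$
where the sum is over both kinds of dipole and is omitted for $l=0$. Consider
$$\Phi=\sum_{l,a}m(a)v_l(a)^2+\sum_{l,j,a}\omega_l(a)f_{l,j,a}^2+b^{-4}\sum_{l<k,\,j,\,P}\sigma_{l,P}^2\tilde f_{l,j,P}^2.\tag{7}$$

We always regard the coefficients $m,\omega,\sigma$ in (7) as frozen, so that $\Phi$ is convex on $\mathcal K$. Consider the correspondence that sends $\xi$ to the set of minimizers of $\Phi$ with coefficients computed from $(X,\xi)$. It has a closed graph and nonempty convex values, so by Kakutani's theorem it has a fixed point.

Choose one fixed point $\xi^X$ for each cloud $X$. All the quantities above are now functions of the multiset $X$, and $\xi^X$ minimizes the corresponding function $\Phi^X$.

For the rest of the section, fix $X$, $Y$ and an optimal matching $x\mapsto y(x)$. Put
$$t_{l,x}=|x-y(x)|+|u_l^X(x)-u_l^Y(y(x))|.$$

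**Lemma 1.** *For each level $l$,*
$$\sum_ar_a^2\big(\Delta\sqrt{m(a)}\big)^2+\sum_am(a)(\Delta v_l(a))^2+\sum_xt_{l,x}^2\lesssim W^2,\qquad\sum_P(\Delta\sigma_{l,P})^2\lesssim b^2W^2.$$
*For $l<k$, we also have $\sum_P\sigma_{l,P}^2\gamma_{l,P}\lesssim b^4W^2$. This sum is over the dipoles of positive weight at both $X$ and $Y$, and*
$$\gamma_{l,P}=\sum_{j=0}^J\Big(\sum_\pm\big\|\Delta\sqrt{q_{l+1,j}(P^\pm,\cdot)}\big\|^2+\sum_wq_{l+1,j}(P^+,w)\big(\Delta g_{l,P}(w)\big)^2\Big).$$

*Proof.* Write $\Phi=\sum_\iota s_\iota^2A_\iota^2$, where $s_\iota\ge0$ and $A_\iota$ runs through the convex functions $v_l(a)/r_a$, $f$ and $\tilde f$. Thus $0\le A_\iota\lesssim1$. Let $\bar\xi=(\xi^X+\xi^Y)/2$, and define
$$\operatorname{gap}(A)=\tfrac12\big(A(\xi^X)^2+A(\xi^Y)^2\big)-A(\bar\xi)^2\ \ge\ \tfrac14(\Delta A)^2,$$
$$\Gamma=\sum_\iota\big((s^X_\iota)^2+(s^Y_\iota)^2\big)\operatorname{gap}(A_\iota).$$
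Since $\Phi^X(\bar\xi)\ge\Phi^X(\xi^X)$ and $\Phi^Y(\bar\xi)\ge\Phi^Y(\xi^Y)$,
$$\Gamma\le\tfrac12\sum_\iota|\Delta(s_\iota^2)|\,|\Delta(A_\iota^2)|\lesssim\|\Delta s\|\sqrt\Gamma.$$
Hence $\Gamma\lesssim\|\Delta s\|^2$.

Next we identify what the gaps control. Suppose $A=\log\sum_we^{c_w}\ge1$ with each $c_w$ affine, and put $\pi_w=e^{c_w-A}$. The midpoint convexity defect of $A$ equals $-\log\sum_w(\pi_w^X\pi_w^Y)^{1/2}$, which is at least $\frac12\|\Delta\sqrt\pi\|^2$. Therefore $\operatorname{gap}(A)\ge\frac14(\Delta A)^2+\|\Delta\sqrt\pi\|^2$, and so
$$\sum_w(\Delta e^{c_w/2})^2\le2\max\big(e^{A^X},e^{A^Y}\big)\operatorname{gap}(A).$$
For $A=f$ or $\tilde f$ we have $e^A\le4Z$, where $Z$ is the corresponding normalizing constant. Normalizing the vector $(e^{-\rho_l(a,w)/(2h_j)})_w$ gives
$$\big\|\Delta\sqrt{q_{l,j}(a,\cdot)}\big\|^2\le C\operatorname{gap}(f_{l,j,a}).\tag{8}$$
The vector for $\tilde f_{l,j,P}$ is the vector for $f_{l+1,j,P^+}$ multiplied entrywise by $e^{-g_{l,P}/2}$. If $P$ has positive weight at both clouds, then $0\le g_{l,P}\le2$ at both, and the product rule for $\Delta$ gives
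$$\sum_wq_{l+1,j}(P^+,w)\big(\Delta g_{l,P}(w)\big)^2\le C\big(\operatorname{gap}(f_{l+1,j,P^+})+\operatorname{gap}(\tilde f_{l,j,P})\big).\tag{9}$$
More precisely, this follows directly when $q$ is evaluated at the cloud with the larger $Z$. It then follows for the other cloud from (8).

It remains to bound $\Delta s$. The Lipschitz property of $\sqrt\kappa$ gives $\sum_ar_a^2(\Delta\sqrt{m(a)})^2\lesssim W^2$. The Lipschitz property of $u_l$ and Cauchy–Schwarz give
$$\sum_xt_{l,x}^2\lesssim W^2+\sum_am(a)(\Delta v_l(a))^2\lesssim W^2+\Gamma.$$
By (2), $\sum_a(\Delta\sigma_l(a))^2\lesssim W^2+\Gamma$. By (8) and $\sigma_l(a)^2\le b\,\omega_l(a)$,
$$\sum_{P\in\mathcal F}(\Delta\sigma_{l,P})^2\le\sum_{P,a}\Big(\Delta\big(\sigma_l(a)\sqrt{\psi_{l,P}(a)}\big)\Big)^2\lesssim W^2+b\Gamma.$$
By (2) and $u_l\le bu_{l+1}$,
$$\sum_{P\in\mathcal L}(\Delta\sigma_{l,P})^2\le C\sum_x(t_{l,x}^2+b^2t_{l+1,x}^2)\lesssim b^2(W^2+\Gamma).$$
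Taking account of the factors $b^{-1}$, $b^{-3}$ and $b^{-4}$ in the coefficients, we obtain
$$\Gamma\lesssim\|\Delta s\|^2\lesssim W^2+\Gamma/b.$$
Thus $\Gamma\lesssim W^2$. The displayed bounds, together with (8) and (9), prove all the assertions. ∎

The next lemma shows that the last level resolves the individual points.

**Lemma 2.** *For every cloud, $\sum_xu_k(x)\lesssim\delta$ and $\sum_a\sigma_k(a)^2\lesssim\delta$.*

*Proof.* The numbers $S_l=\sum_am(a)v_l(a)^2$ are nonincreasing, and $S_0\le n$. Each of $\sum_xu_l(x)^2$, $\sum_a\sigma_l(a)^2$ and $\sum_P\sigma_{l,P}^2$ is $\lesssim S_l+nh_0$.

Fix $l<k$. For every $l'>l$, replace $v_{l'}$ by $b^{l-l'}v_l$, and replace $\rho_{l'}$ by the metric equal to $h_0$ off the diagonal. The result is a hierarchy. Minimality of $\xi^X$, applied to the terms of (7) that involve these variables, gives
$$S_{l+1}\lesssim b^{-2}S_l+b^{-1}(S_{l+1}+nh_0).$$
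Hence $S_{l+1}\le S_l/b+nh_0$, and $S_k\le3nh_0$. Both claims follow, the first by Cauchy–Schwarz. ∎

### 2.3 Comparison with the matching distance

We test the difference of the two clouds against a potential with Lipschitz gradient; compare the inequalities between Zolotarev and Wasserstein distances in [5].

An optimal matching is cyclically monotone, so there is a convex function $A$ with $y(x)\in\partial A(x)$ for all $x\in X$. Its Moreau envelope $M(z)=\min_p\{A(p)+|z-p|^2/2\}$ is convex, has 1-Lipschitz gradient, and satisfies $\nabla M(x+y(x))=y(x)$. Put
$$\phi(z)=\tfrac12M(2z)-\tfrac12|z|^2.$$
Then $\nabla\phi$ is 1-Lipschitz, and it equals $(y(x)-x)/2$ at the midpoint of each matched pair. Therefore
$$\sum_{y\in Y}\phi(y)-\sum_{x\in X}\phi(x)\ge\frac{W^2}4,\qquad\sum_{z\in X\sqcup Y}|\nabla\phi(z)|^2\le2W^2,\qquad\sup_{[0,1]^d}|\nabla\phi|\le2\sqrt d.\tag{10}$$
Although the metrics of $X$ were chosen without knowledge of $Y$, this potential is Lipschitz for each of them outside a set of small weight.

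**Lemma 3.** *There are sets $B_l\subset V$, with $B_0=\emptyset$ and $\sum_{a\in B_l}\omega_l(a)\lesssim W^2+\delta$, such that $\phi$ is $b^2$-Lipschitz for $\rho_l$ on $V\setminus B_l$.*

*Proof.* Define
$$v^*(a)=\frac{r_a}4\mathbf 1\{|\nabla\phi(a)|\ge2\sqrt d\,r_a\},\qquad\rho^*(a,a')=\frac{|\phi(a)-\phi(a')|}{24\sqrt d},$$
and form $u^*$ from $v^*$ as before.

If $\kappa_a(x)v^*(a)>0$, then $r_a\le|\nabla\phi(x)|$. Hence $\sum_am(a)v^*(a)^2\le CW^2$. Conversely, if $r$ is one of the scales and $3\sqrt d\,r\le|\nabla\phi(x)|$, then $u^*(x)\ge r/4$. Hence $|\nabla\phi|\le24\sqrt d\,u^*$ on the cube. It follows that
$$\rho^*(a,a')\le|a-a'|\big(u^*(a)+|a-a'|\big).$$
Also $\rho^*\le\rho_0$ by (10). Thus $\big(\max(v_l,v^*),\max(\rho_l,t\rho^*)\big)_l$ is a hierarchy for every $t\in[0,1]$.

The derivative of $\Phi^X$ at $\xi^X$ toward this hierarchy is nonnegative. Denote derivatives in this direction by dots, so that $\dot\rho_l=(t\rho^*-\rho_l)_+$. With $j$ running from $0$ to $J$, let
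$$T(t)=\sum_{l,j,a,w}\omega_l(a)q_{l,j}(a,w)\mathbf 1\{t\rho^*(a,w)>\rho_l(a,w)\},$$
$$I(t)=\sum_{l,j,a,w}\omega_l(a)q_{l,j}(a,w)\,\dot\rho_l(a,w)/h_j.$$

The first sum in (7) has derivative $\sum2mv_l(v^*-v_l)_+\lesssim W^2$. The second has derivative at most $-I(t)/2$. For the third, suppose that $\sigma_{l,P}>0$. Since $g_{l,P}\ge0$ on $\mathcal K$, we have $-\dot g_{l,P}\le g_{l,P}\le2$. Moreover, $-\dot g_{l,P}(w)\le0$ unless $\dot\rho_{l+1}(P^+,w)>0$. The derivative of $\tilde f_{l,j,P}$ is therefore at most
$$2e^2\sum_wq_{l+1,j}(P^+,w)\mathbf 1\{\dot\rho_{l+1}(P^+,w)>0\}.$$
Altogether, $I(t)\lesssim W^2+T(t)/b$.

We claim that $T(t/2)\lesssim I(t)$. A pair $(a,w)$ counted at level $l$ in $T(t/2)$ has $\dot\rho_l(a,w)\ge\rho_l(a,w)\ge h_0$. Choose $j^*$ with $h_{j^*}\le\rho_l(a,w)<2h_{j^*}$. For $j\le j^*$, we have $\dot\rho_l(a,w)/h_j\ge1$. For $j>j^*$, we have
$$q_{l,j}(a,w)\le1/Z_{l,j^*}(a)\le e^2q_{l,j^*}(a,w).$$
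This proves the claim.

Thus $T(t/2)\le\lambda^CW^2+b^{-1/2}T(t)$. Iterate this $2k$ times, starting from $T(1)\lesssim n$. Since $T$ is nondecreasing and $4^k\le b$,
$$T(1/b)\lesssim W^2+\delta.$$

Let $B_l$ consist of the nodes $a$ for which some $q_{l,j}(a,\cdot)$, $0\le j\le J$, gives mass at least $1/20$ to $\{w:\rho^*(a,w)>b\rho_l(a,w)\}$. Its weight is at most $20T(1/b)$, and $B_0=\emptyset$.

Take distinct $a,a'\notin B_l$, and choose $j$ with $\rho_l(a,a')\le h_j\le2\rho_l(a,a')$. Then $q_{l,j}(a,\cdot)\le e^2q_{l,j}(a',\cdot)$. Also, $q_{l,j}(a,\cdot)$ gives mass at most $1/2$ to the nodes at $\rho_l$-distance more than $h_j\log(2N)$ from $a$. Since $(1+e^2)/20+1/2<1$, some $w$ within that distance lies in neither exceptional set. For this $w$,
$$\rho^*(a,a')\le b\rho_l(a,w)+b\rho_l(a',w)\lesssim b\rho_l(a,a').\qquad∎$$

We now express the difference of the clouds in the coordinates of $X$. Put
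$$z_{l,P}=\langle\psi_{l,P},\Delta\mu_l\rangle\quad(P\in\mathcal F),\qquad z_{l,P}=\Delta m_{l,P}\quad(P\in\mathcal L).$$
Since $\Delta\mu_l$ has total mass zero, (4) and the definition of $m_{l,P}$ give
$$\sum_{P\in\mathcal F}z_{l,P}\,\partial P=\Delta\mu_l,\qquad\sum_{P\in\mathcal L}z_{l,P}\,\partial P=\Delta\mu_{l+1}-\Delta\mu_l.\tag{11}$$

For complex $z$, let $H(z,\tau)=\min(|z|,|z|^2/\tau)$, with $H(z,0)=|z|$. Then
$$H(z+z',\tau)\le4H(z,\tau)+4|z'|,\qquad|z|\le H(z,\tau)+\sqrt{\tau H(z,\tau)}.\tag{12}$$
Put $\tau_{l,P}=\sigma_{l,P}^2/h_P$, and for a vector $z=(z_P)$ define
$$\mathcal H_l(z)=\sum_{P\in\mathcal F}h_PH(z_P,\tau_{l,P}).$$
Finally, let $F_1(X)$ be the vector of all the numbers $r_a\sqrt{m(a)}$, $v_l(a)\sqrt{m(a)}$ and $\sigma_{l,P}$. By Lemma 1, the quantity $D_1=\|\Delta F_1\|^2$ satisfies $D_1\lesssim b^2W^2$.

**Lemma 4.** *Let $l<k$, $\mathcal A\subset\mathcal L$ and $s^2=\sum_{P\in\mathcal A}\sigma_{l,P}^2$. Then*
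$$\sum_{P\in\mathcal A}|z_{l,P}|\,\rho_l(P)\lesssim D_1+s\sqrt{D_1},\qquad\sum_{P\in\mathcal A}|z_{l,P}\langle\phi,\partial P\rangle|\lesssim D_1+(s+W)\sqrt{D_1}.$$

*Proof.* Since $h_P|z_{l,P}|=|\Delta(\sigma_{l,P}^2)|$, we have $\sum_{\mathcal A}h_P|z_{l,P}|\le D_1+2s\sqrt{D_1}$.

Say that $x\in X\sqcup Y$ *charges* $P$ if it contributes to $m_{l,P}$ in its own cloud. In that case both endpoints lie within $4\sqrt{dh_P}$ of $x$. By (3) and the smoothness of $\phi$,
$$\rho_l(P)\lesssim h_P+\sqrt{h_P}\,|\Delta u_l(x)|,\qquad|\langle\phi,\partial P\rangle|\lesssim h_P+\sqrt{h_P}\,|\nabla\phi(x)|.$$
A link that is not charged has $z_{l,P}=0$. For any function $\zeta\ge0$ on $X\sqcup Y$, let $\zeta_P$ be its minimum over the points charging $P$. By Cauchy–Schwarz,
$$\sum_P|z_{l,P}|\sqrt{h_P}\,\zeta_P\le\Big(2D_1\sum_P(m^X_{l,P}+m^Y_{l,P})\zeta_P^2\Big)^{1/2}\le\Big(2D_1\sum_{x\in X\sqcup Y}\zeta(x)^2\Big)^{1/2}.$$
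For $\zeta=|\Delta u_l|$, the last sum is $\lesssim\sum_a(m^X(a)+m^Y(a))(\Delta v_l(a))^2\lesssim D_1$. For $\zeta=|\nabla\phi|$, it is at most $2W^2$. ∎

**Lemma 5.** *For every $l$, $\mathcal H_l(z_l)\lesssim W^2+\delta$. Conversely,*
$$W^2\le b^{O(1)}\Big(D_1+\sum_{l=0}^k\mathcal H_l(z_l)+\delta\Big).$$

*Proof.* **Upper bound.** Fix $l$ and omit it from the notation. Let $e_x=\sqrt{\nu^Y_{y(x)}}-\sqrt{\nu_x}$. By (2), $(u(x)+t_x)\|e_x\|\le Ct_x$. Since $\nu^Y_{y(x)}-\nu_x$ has total mass zero,
$$z_P=\sum_{x,a,a'}\Big(2e_x(a)\sqrt{\nu_x(a)}+e_x(a)^2\Big)\nu_x(a')\big(\psi_P(a)-\psi_P(a')\big).$$
Write $z_P=z'_P+z''_P$, separating the terms that are linear and quadratic in $e_x$.

In $z''_P$, (3) gives $\rho(a,a')\lesssim(u(x)+t_x)^2$. By (5) and Lemma 1,
$$\sum_Ph_P|z''_P|\lesssim\sum_xt_x^2\lesssim W^2.$$

In $z'_P$ we have $\rho(a,a')\lesssim u(x)^2$. Put $\bar e_x=|e_x|+\|e_x\|\sqrt{\nu_x}$. Using (5), Cauchy–Schwarz and $\sum_xu(x)^2\nu_x(a)\le4\sigma(a)^2$, we obtain
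$$h_P|z'_P|\lesssim\sum_{x,a}u(x)^2\sqrt{\nu_x(a)}\,\bar e_x(a)\psi_P(a)\le2(\sigma_P+\eta^2)\sqrt{\epsilon_P},$$
where $\epsilon_P=\sum_{x,a}u(x)^2\bar e_x(a)^2\psi_P(a)$. Hence $h_PH(z'_P,\tau_P)\lesssim\epsilon_P+\eta^4$. Since $\sum_P\epsilon_P\lesssim W^2$, the claim follows from (12).

**Lower bound.** By McShane's theorem, extend $\phi$ from $V\setminus B_l$ to a function $\phi_l$ on $V$ that is $b^2$-Lipschitz for $\rho_l$. Take $\phi_l=0$ if $B_l=V$. Thus $\phi_0=\phi$. Also put $\phi_{k+1}=0$ and $B_{k+1}=V$.

By (10) and Lemma 2, $\langle\phi,\Delta\mu_k\rangle\ge W^2/4-\lambda^C\delta$. On the other hand,
$$\langle\phi,\Delta\mu_k\rangle=\sum_{l\le k}\langle\phi_l-\phi_{l+1},\Delta\mu_l\rangle+\sum_{l<k}\langle\phi-\phi_{l+1},\Delta\mu_{l+1}-\Delta\mu_l\rangle.\tag{13}$$

Consider a term of the first sum. The function $\varphi=\phi_l-\phi_{l+1}$ is $2b^2$-Lipschitz for $\rho_l$, and it vanishes outside $B=B_l\cup B_{l+1}$. We have
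$$\sum_{a\in B}\sigma_l(a)^2\lesssim b^3(W^2+\delta).$$
For $l=k$ this follows from Lemma 2. For $l<k$ it follows from Lemma 3, because the links with $P^-=a$ have total squared weight $\sigma_l(a)^2-\eta^2$.

Put $\varphi_{-1}=\varphi$, and $\varphi_j=\varphi\,\mathbf 1\{|\varphi|>2b^2\lambda^4h_j\}$ for $j\ge0$. For $P=(j,P^+,P^-)$, let $c_P=\varphi_{j-1}(P^+)-\varphi_j(P^-)$. By telescoping, $\sum_Pc_P\psi_{l,P}$ differs from $\varphi$ by a constant. Hence
$$\langle\varphi,\Delta\mu_l\rangle=\sum_{P\in\mathcal F}c_Pz_{l,P},\qquad|c_P|\lesssim b^2(\rho_l(P)+h_P).$$
By (6), the dipoles of weight zero contribute at most $\delta$, and all the others have $|c_P|\lesssim b^2h_P$.

Suppose $a\notin B$ and $\psi_{l,P}(a)>\eta^5$. Then $|\varphi(P^\pm)|\le10b^2\lambda^3h_j$, and $P^+=a$ if $j=0$. Thus $c_P=0$. Consequently,
$$\sum_{P:\,c_P\ne0}\sigma_{l,P}^2\lesssim\sum_{a\in B}\sigma_l(a)^2+\delta.$$
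Write $S=D_1+\sum_l\mathcal H_l(z_l)+\delta$. By (12) and Cauchy–Schwarz,
$$|\langle\varphi,\Delta\mu_l\rangle|\le b^{O(1)}(S+W\sqrt S).$$

Expand a term of the second sum in (13) by (11). Only links with an endpoint in $B_{l+1}$ contribute. By Lemma 3, their total squared weight is $\lesssim b^3(W^2+\delta)$. Since $\phi_{l+1}$ is $b^2$-Lipschitz for $\rho_l$, Lemma 4 bounds this term by $b^{O(1)}(S+W\sqrt S)$ as well.

We conclude that $W^2\le b^{O(1)}(S+W\sqrt S)$, which implies the result. ∎

### 2.4 Passage to Hilbert space

Lemma 5 is not yet an embedding, because $z_{l,P}$ evaluates both clouds in coordinates that depend on $X$. We approximate $\mathrm iz_{l,P}$ by a kernel that can be realized in Hilbert space.

Call a complex kernel $\Psi$ on clouds *admissible* if $\Psi(X,X)=0$ and $e^{-t\Psi}$ is Hermitian positive semidefinite for every $t>0$. Such a kernel has $\operatorname{Re}\Psi\ge0$. Sums and complex conjugates of admissible kernels are admissible. So is $\mathrm i\Delta f$ for any real function $f$.

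The first part of the next lemma multiplies an admissible kernel, approximately, by a coefficient that depends on the cloud. Fix a smooth $\chi\ge0$ supported in $[1,2]$ with $\int\chi(t)^2\,dt/t=1$. Put $\chi_\tau(t)=\chi(t/\tau)$ and $\chi_0=0$. Differentiating in $\tau$ shows that, in $L^2(0,\infty)$,
$$\|\chi_\tau-\chi_{\tau'}\|\le C|\sqrt\tau-\sqrt{\tau'}|.\tag{14}$$

**Lemma 6.** *Let $\Psi$ be admissible, and let $p,\tau\ge0$ be functions of the cloud, with $p=0$ wherever $\tau=0$.*

*(i) There is an admissible kernel $\mathcal T_{p,\tau}\Psi$ such that, at every pair $(X,Y)$,*
$$|\mathcal T_{p,\tau}\Psi-p\Psi|\le\|\Delta(\sqrt p\,\chi_\tau)\|^2+3pH(\Psi,\tau).$$

*(ii) If $|\Psi|$ and $\tau$ are everywhere at most $1/(8\eta)$, there is a Hilbert-valued map $\Omega$ such that*
$$\|\Delta\Omega\|^2\lesssim H(\Psi,\tau)+\operatorname{Re}\Psi+(\Delta\sqrt\tau)^2,\qquad H(\Psi,\tau)\lesssim\|\Delta\Omega\|^2+(\Delta\sqrt\tau)^2+\eta.$$

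*Proof.* For $\operatorname{Re}z\ge0$, we have $|1-e^{-z}|\le\min(2,|z|)$ and $|1-e^{-z}-z|\le\min(2|z|,|z|^2/2)$.

(i) Let $f=\sqrt p\,\chi_\tau$, and define
$$\mathcal T_{p,\tau}\Psi=\tfrac12\|f^X\|^2+\tfrac12\|f^Y\|^2-\int_0^\infty f^X(t)f^Y(t)e^{-\Psi/t}\,dt.$$
The integral is a positive semidefinite kernel. By the Schur product theorem, so is the exponential of any positive multiple of it. Thus $\mathcal T_{p,\tau}\Psi$ is admissible. Since $\int f^2\,dt/t=p$,
$$\mathcal T_{p,\tau}\Psi-p\Psi=\tfrac12\|\Delta f\|^2+\int f\,\Delta f\,(1-e^{-\Psi/t})\,dt+\int f^2\Big(1-e^{-\Psi/t}-\frac\Psi t\Big)dt.$$
Bound the middle integrand in modulus by $\frac12(\Delta f)^2+\frac12f^2|1-e^{-\Psi/t}|^2$. The claim follows because $t\ge\tau$ on the support of $f$.

(ii) For each power of two $t\in[\eta,1/\eta]$, choose unit vectors $e_t^X$ with $\langle e_t^X,e_t^Y\rangle=e^{-\Psi/t}$. Put
$$\Omega=\bigoplus_t(\sqrt t-\sqrt\tau)_+\,e_t,\qquad\Sigma=\sum_t(\sqrt t-\sqrt\tau)_+^2\|\Delta e_t\|^2.$$
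There are $O(\lambda^3)$ summands, so $\big|\|\Delta\Omega\|-\sqrt\Sigma\big|\lesssim|\Delta\sqrt\tau|$. Moreover,
$$|1-e^{-\Psi/t}|^2\le\|\Delta e_t\|^2\le2\operatorname{Re}\Psi/t+\min(4,|\Psi|^2/t^2).$$
Summing the right side over $t\ge\tau$, with weight $t$, gives the first bound. For the second, keep only the smallest $t\ge\max(4\tau,|\Psi|,\eta)$. It contributes at least $|\Psi|^2/(16t)$ to $\Sigma$, and $H(\Psi,\tau)\le8|\Psi|^2/t+\eta$. ∎

**Remark 1.** When $p$ and $\tau$ are constant, $\exp(-\mathcal T_{p,\tau}\Psi)$ is the mean of $\prod_te^{-\Psi/t}$ over a Poisson process of intensity $f^2$. A sum of such kernels therefore replaces a linear combination by a random sample of its terms. This is a form of the Maurey–Jones–Barron sampling method, which is applied in two nested stages in [11]. Here it is applied once at each level.

The coefficients that we need are those that express level $l+1$ in terms of level $l$. By (11),
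$$z_{l+1,Q}=\sum_{P\in\mathcal F\cup\mathcal L}\langle\psi_{l+1,Q},\partial P\rangle\,z_{l,P}\qquad(Q\in\mathcal F).\tag{15}$$

**Lemma 7.** *For $l<k$, there are functions $p^\pm_{l,Q,P}\ge0$ of the cloud that vanish when $\sigma_{l,P}=0$, and otherwise satisfy*
$$p^+_{l,Q,P}-p^-_{l,Q,P}=\langle\psi_{l+1,Q},\partial P\rangle,\qquad\sum_{Q\in\mathcal F}h_Q\,p^\pm_{l,Q,P}\lesssim h_P.$$
*Moreover, the map $F_2=\bigoplus_{l,Q,P,\pm}(h_Qp^\pm_{l,Q,P})^{1/2}\chi_{\tau_{l,P}}$ satisfies $D_2:=\|\Delta F_2\|^2\lesssim b^4W^2$.*

*Proof.* Suppose $\sigma_{l,P}>0$. Fix $j$, consider the dipoles $Q=(j,Q^+,Q^-)$, and put $\theta=L_P/h_j$.

**Case I: $\theta\ge1$.** Take $p^\pm=\psi_{l+1,Q}(P^\pm)$.

**Case II: $\theta<1$.** Here $j\ge1$. Let $\mathbb E$ denote expectation under the probability vector $\pi(Q)=\psi_{l+1,Q}(P^+)$, and put
$$G(Q)=2g_{l,P}(Q^+)+g_{l,P}(Q^-)\mathbf 1\{j\le J\}\in[0,6].$$
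By the definition of $q$, we have $\psi_{l+1,Q}(P^-)=\pi e^{-\theta G}/\mathbb Ee^{-\theta G}$. With $U=(1-e^{-\theta G})/\theta\in[0,6]$, this gives
$$\langle\psi_{l+1,Q},\partial P\rangle=\theta\pi\tilde U,\qquad\tilde U=\frac{U-\mathbb EU}{1-\theta\,\mathbb EU}.$$
The denominator is at least $e^{-6}$, so $|\tilde U|\le6e^6$. Take
$$p^\pm=\theta\pi\,(6e^6\pm\tilde U/2).$$
We have $|\Delta U|\le|\Delta G|$ and $|\Delta(\mathbb EU)|\le\mathbb E|\Delta G|+12\|\Delta\sqrt\pi\|$. Therefore, if $P$ has positive weight at both clouds,
$$\sum_Q(\Delta\sqrt{p^\pm})^2\le C\theta\big(\|\Delta\sqrt\pi\|^2+\mathbb E(\Delta G)^2\big).$$

Summing over $j$ in the two cases gives $\sum_Qh_Qp^\pm\lesssim h_P$. If $P$ has positive weight at both clouds, it also gives $\sum_Qh_Q(\Delta\sqrt{p^\pm})^2\lesssim h_P\gamma_{l,P}$. By (14), such a dipole contributes $\lesssim(\Delta\sigma_{l,P})^2+\sigma_{l,P}^2\gamma_{l,P}$ to $D_2$. A dipole with positive weight at only one cloud contributes $\lesssim(\Delta\sigma_{l,P})^2$. Lemma 1 completes the proof. ∎

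*Proof of Theorem 1.* We define admissible kernels $\Psi_{l,P}$. For links, and for frame dipoles at level $0$, put $\Psi_{l,P}=\mathrm iz_{l,P}$. These have the form $\mathrm i\Delta f$, in the latter case because $\rho_0$ does not depend on the cloud. For $Q\in\mathcal F$, put
$$\Psi_{l+1,Q}=\sum_{P\in\mathcal F\cup\mathcal L}\Big(\mathcal T_{p^+_{l,Q,P},\,\tau_{l,P}}\Psi_{l,P}+\mathcal T_{p^-_{l,Q,P},\,\tau_{l,P}}\overline{\Psi_{l,P}}\Big).$$
Measure the error at level $l$ by
$$E_l=\sum_{P\in\mathcal F}h_P|\Psi_{l,P}-\mathrm iz_{l,P}|,$$
so that $E_0=0$. Compare the definition of $\Psi_{l+1,Q}$ with (15). Lemmas 6(i) and 7, together with (5) for the dipoles of weight zero, give
$$E_{l+1}\lesssim E_l+D_2+\sum_{P\in\mathcal F\cup\mathcal L}h_PH(\Psi_{l,P},\tau_{l,P})+\sum_{P:\,\sigma_{l,P}=0}|z_{l,P}|\,\rho_l(P).$$
In the last sum, the frame dipoles contribute at most $\delta$ by (6), and the links contribute $\lesssim D_1$ by Lemma 4 with $s=0$. In the preceding sum, a link has $\tau_{l,P}=m_{l,P}$ and contributes at most $C(\Delta\sigma_{l,P})^2$ by (12). Hence
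$$E_{l+1}\lesssim E_l+\mathcal H_l(\Psi_l)+D_1+D_2+\delta.\tag{16}$$
By (12), we also have
$$\mathcal H_l(\Psi_l)\le4\mathcal H_l(z_l)+4E_l,\qquad\mathcal H_l(z_l)\le4\mathcal H_l(\Psi_l)+4E_l.\tag{17}$$

The first inequality in (17) and the upper bound in Lemma 5 turn (16) into $E_{l+1}\lesssim E_l+b^4(W^2+\delta)$. Since $\lambda^k=b^{O(1)}$,
$$E_l+\mathcal H_l(\Psi_l)\le b^{O(1)}(W^2+\delta)\qquad(0\le l\le k).\tag{18}$$
In particular, all $|\Psi_{l,P}|$ are at most $n^{O(1)}$, as are all $\tau_{l,P}$. Lemma 6(ii) therefore supplies maps $\Omega_{l,P}$. Define
$$F=F_1\oplus F_2\oplus\bigoplus_{l\le k,\ P\in\mathcal F}\sqrt{h_P}\,\Omega_{l,P}.$$
Since $\sum_Ph_P\operatorname{Re}\Psi_{l,P}\le E_l$, (18) gives the upper bound on $\|\Delta F\|^2$.

For the lower bound, Lemma 6(ii) gives
$$\mathcal H_l(\Psi_l)+D_1+D_2\lesssim\|\Delta F\|^2+\delta.$$
Iterating (16) yields $E_l\le b^{O(1)}(\|\Delta F\|^2+\delta)$. By (17), the same bound holds for $\mathcal H_l(z_l)$. Lemma 5 then gives it for $W^2$. ∎

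## 3. Embedding with unbounded support and dimension

We now combine copies of Theorem 1 at all scales. Each copy sees the shapes of clusters after their means have been subtracted. The means are recovered by sorting a random projection.

**Theorem 2.** *There is a universal constant $C$ such that, for all $n\ge3$ and $d\ge1$, the clouds of $n$ points in $\mathbb R^d$ admit a map $F$ into a Hilbert space with*
$$W(X,Y)\le\|F(X)-F(Y)\|\le\exp\big(C\sqrt{\log n\,\log\log n}\big)\,W(X,Y)\qquad\text{for all }X,Y.$$

**Remark 2.** Let $D=n^{o(1)}$ be this distortion. For every $t>0$, the kernel $e^{-t\|\Delta F\|^2}$ is positive definite and lies between $e^{-tD^2W^2}$ and $e^{-tW^2}$. If coordinates are stored with $B$ bits, there are at most $2^{ndB}$ clouds. The Johnson–Lindenstrauss lemma then reduces the target dimension to $O(ndB)$, with distortion $2D$.

**Remark 3.** Theorem 2 is an existence result, and we do not claim that $F$ can be evaluated in polynomial time. It shows that the optimal exponent of $n$ is zero. It does not determine the exact subpolynomial rate.

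We first make the map of Theorem 1 Lipschitz and smooth. Below, clouds are also viewed as vectors in $(\mathbb R^d)^{n'}$, and all Hilbert spaces are regarded as real.

**Lemma 8.** *Under the assumptions of Section 2, there is a smooth, permutation-invariant, Hilbert-valued map $G_{n'}$ on $(\mathbb R^d)^{n'}$ such that $G_{n'}(0)=0$ and:*

*(i) $\|\Delta G_{n'}\|\le\min(|X-Y|,n^{-4})$;*

*(ii) the derivative of $G_{n'}$ is $n^{12}$-Lipschitz;*

*(iii) $\|\Delta G_{n'}\|\ge b^{-O(1)}W-n^{-10}$ whenever $X,Y\subset[-1,1]^d$ and $W\le n^{-4}$.*

*Proof.* Rescale Theorem 1 to $[-1,1]^d$, and restrict it to a maximal $n^{-12}$-separated set of clouds. After division by $b^{O(1)}$, the map is 1-Lipschitz on the set of all orderings of these clouds. Extend it to a 1-Lipschitz map on $(\mathbb R^d)^{n'}$ by Kirszbraun's theorem, and average over permutations. The values on the separated set are unchanged. The resulting map therefore separates clouds in the cube by at least $b^{-O(1)}W-Cn^{-12}$.

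Compose with the feature map of a Gaussian kernel, scaled so that a distance $t$ becomes $n^{-4}(1-e^{-n^8t^2})^{1/2}$. This is at most $\min(t,n^{-4})$, and it is at least $t/2$ when $t\le n^{-4}$.

Finally, convolve with a Gaussian of standard deviation $n^{-12}$ in each coordinate. This preserves (i) and invariance, gives (ii), and changes each value by at most $n^{-12}\sqrt{nd}$. Subtract the value at zero. ∎

*Proof of Theorem 2.* We may assume that $n$ is large. Indeed, by Birkhoff's theorem, repeating every point $n_0$ times multiplies $W$ by $\sqrt{n_0}$.

We may also assume that $d\le C_0\lambda$. Let $M$ be a $C_0\lambda\times d$ matrix of independent centered Gaussians of variance $1/(C_0\lambda)$. Then $\mathbb E\,W(MX,MY)^2\le W(X,Y)^2$. If the integer $C_0$ is large enough, then with probability at least $1/2$ none of the $n^2$ distances between $X$ and $Y$ shrinks by more than a factor of two. An embedding $F$ in dimension $C_0\lambda$ thus gives an embedding $X\mapsto F(MX)$, with values in $L^2$ of the law of $M$, whose distortion is larger by at most a constant factor.

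**The embedding.** For each $R\in\{2^i:i\in\mathbb Z\}$, partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $R$. Let $X_c$ be the part of $X$ in the cell $c$, let $n_c$ be its size, and let $\bar x_c$ be its mean. Let $s(X)$ be the least distance from a point of $X$ to a cell boundary. Define
$$\zeta_R(X)=\min\Big(1,\big(n^2s(X)/R-1\big)_+\Big),$$
$$K_R(X)=\zeta_R(X)\bigoplus_cR\,G_{n_c}\Big(\frac{X_c-\bar x_c}R\Big),$$
where empty cells contribute zero. We view $K_R(X)$ as a square-integrable function of the shift.

Let $K_*(X)$ be the sorted list of the numbers $\langle g,x\rangle$, $x\in X$, viewed as a function of a standard Gaussian vector $g$. Then $\|\Delta K_*\|\le W$. Up to a scalar factor, the embedding is $K_*\oplus\bigoplus_RK_R$.

**Upper bound.** Fix the shifts. Each $K_R$ is Lipschitz along line segments, so it suffices to bound its derivative at $X$ in a direction $v$.

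Join two points of $X$ when their distance is at most $r$, and let $\Pi_r$ be the orthogonal projection of $(\mathbb R^d)^n$ that averages over the connected components. These projections are nested. Let $\Pi$ average over the cells, and put $r=n^{-14}R$.

On the support of $\zeta_R$, each component at scale $r$ lies in one cell. The points of a cell lie in one component at scale $\sqrt dR$. Hence
$$|(\Pi_r-\Pi)v|\le|(\Pi_r-\Pi_{\sqrt dR})v|.$$
At the configuration $\Pi_rX$, the points of each component coincide. By permutation invariance, the derivative of each $G_{n_c}$ there is unchanged when its direction is averaged within components. Lemma 8(i) and (ii) therefore bound the derivative of the direct sum in $K_R$ by
$$|(\Pi_r-\Pi_{\sqrt dR})v|+n^{12}\,\frac{|X-\Pi_rX|}R\,|v|.$$

By orthogonality, the squares of the first terms sum over $R$ to $O(\log n)|v|^2$. For the second terms, $|X-\Pi_rX|^2$ is at most the sum of $|x-x'|^2$ over the pairs at distance at most $n^{-13}R$. Their squares thus sum to at most $Cn^{24}\cdot n^2\cdot n^{-26}|v|^2=C|v|^2$.

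The term in which $\zeta_R$ is differentiated has squared norm at most
$$n^4|v|^2\sum_{x,x'\in X:\ |x-x'|\le\sqrt dR}\min\big(n^{-8},|x-x'|^2/R^2\big).$$
These sum over $R$ to $O(n^{-2}\log n)|v|^2$. Integrating along the segment between optimally ordered clouds gives
$$\sum_R\|\Delta K_R\|^2\le C(\log n)\,W^2.$$
Since $K_R(0)=0$, this also shows that the direct sum converges.

**Lower bound.** Suppose $W>0$, and choose $R$ with $n^7W\le R<2n^7W$. Call a shift *good* if $s(X)\ge3R/n^2$. This has probability at least $1-6d/n\ge1/2$.

For a good shift, $\zeta_R(X)=\zeta_R(Y)=1$ and the optimal matching respects the cells. Points of $X$ and $Y$ in different cells are at distance at least $n^5W$. Furthermore,
$$W^2=\sum_cn_c|\bar x_c-\bar y_c|^2+\sum_cW(X_c-\bar x_c,\,Y_c-\bar y_c)^2.\tag{19}$$

If the second sum is at least $W^2/2$ for every good shift, then Lemma 8(iii) gives
$$\|\Delta K_R\|\ge b^{-O(1)}W-\sqrt n\,n^{-10}R\ge b^{-O(1)}W.$$

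Otherwise, fix a good shift for which the first sum in (19) is at least $W^2/2$. By Markov's inequality, with probability at least $1-n^{-2}$ the sorted matching of the projections moves no point by more than $nW$. By a union bound, with probability at least $1-n^{-2}$ every pair $x\in X$, $y\in Y$ in different cells has $|\langle g,x-y\rangle|>nW$.

On the intersection $\mathcal E$ of these events, the sorted matching respects the cells. Its squared cost is then at least $\sum_cn_c\langle g,\bar x_c-\bar y_c\rangle^2$. For every vector $w$, Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\langle g,w\rangle^2\big]\ge(1-\sqrt6/n)|w|^2\ge|w|^2/2.$$
Thus $\|\Delta K_*\|^2\ge W^2/4$.

In both cases the embedded distance is at least $b^{-O(1)}W$. The distortion is therefore $b^{O(1)}=\exp(O(\sqrt{\log n\log\log n}))$. ∎

## References

[1] T. Amir and N. Dym. Fourier sliced-Wasserstein embedding for multisets and measures. In *ICLR*, 2025.

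[2] T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

[3] A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 51, 2018.

[4] R. Balan, N. Haghani, and M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546, 2022.

[5] K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.

[6] J. Cahill, J. W. Iverson, and D. G. Mixon. Towards a bilipschitz invariant theory. *Appl. Comput. Harmon. Anal.*, 72, 2024.

[7] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[8] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

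[9] B. Haeupler, H. Räcke, and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. In *STOC*, 2022.

[10] P. Indyk and N. Thaper. Fast image retrieval via embeddings. In *Workshop on Statistical and Computational Theories of Vision*, 2003.

[11] J. M. Klusowski and A. R. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inform. Theory*, 64, 2018.

[12] J. R. Lee and A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture. In *FOCS*, 2006.

[13] R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *J. ACM*, 54, 2007.

[14] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li. Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. In *STOC*, 2022.

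[15] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. In *NeurIPS*, 2017.
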